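# The Exact Complexity of Model Minimization in Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored Markov decision process (MDP) can be solved by merging its stochastically bisimilar states, solving the resulting minimal model, and lifting the solution. Givan, Dean and Greig proved this method correct and showed that finding the minimal model is NP-hard even when it is small. We determine the cost of the method. We compute a minimal model with $k$ states without constructing any block formulas, either in space polynomial in $k$ and the input size, or in time $2^{O(k)}$ times a polynomial with a counting oracle. We then prove matching hardness results. The bounded-size minimization problem is complete for the counting class $\mathrm{C}_{\ne}\mathrm P$ when $k$ is at most logarithmic, with hardness already at $k=4$. In general it is PSPACE-complete, even with one action, one random fluent, and at most two parents per fluent. Finally, lifting is as hard as minimizing: with the minimal model supplied as an explicit table, it is still PSPACE-hard to approximate the optimal value of a state, even within an almost exponential factor.

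## 1 Introduction

A planning problem with $n$ Boolean state variables has $2^n$ states, but many of these may behave alike. Model minimization [Dean and Givan, 1997][Givan *et al.*, 2003] exploits this by computing the coarsest partition of the states that respects rewards and transition probabilities. The quotient by this partition is the *minimal model*. The main result of [Givan *et al.*, 2003], their Theorems 7 and 8, is that repeated block splitting finds the minimal model, and that an optimal policy for it lifts to an optimal policy for the original MDP. A minimal model with $k$ states is found with $O(k^2)$ stability checks.

That bound counts operations on block formulas, which may be exponentially long. It leaves open what a small minimal model really costs to find. Theorem 10 of the same paper gives NP-hardness, and [Goldsmith and Sloan, 2000] give $\mathrm{coNP}^{\mathrm{PP}}$-hardness for related problems of approximate aggregation. To our knowledge, no matching bounds were known.

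We make three contributions. First, we give a minimization algorithm that describes the whole partition by a program of $k$ lines. It needs only one level of counting, however many rounds of splitting the MDP would require. Second, we classify the bounded-size minimization problem. Its NP-hardness improves to PSPACE-completeness, and the case of few blocks is complete for a counting class. Third, we show that even the minimal model itself does not make the original MDP easy to solve approximately.

Section 2 fixes definitions. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 treats approximate minimization and discusses earlier work, including the sources of our techniques. All proofs are in the appendix.

## 2 Background Material

### 2.1 Factored Markov Decision Processes

An MDP $M=\langle Q,A,T,R\rangle$ has finite sets $Q$ of states and $A$ of actions, transition probabilities $T(s,a,t)$, and non-negative rational rewards $R(s)$. For $C\subseteq Q$, put $T(s,a,C)=\sum_{t\in C}T(s,a,t)$. Given a rational discount rate $0<\gamma<1$, let $v_\pi(s)$ be the expected discounted reward of policy $\pi$ from $s$, and let $v^*(s)$ be its maximum over $\pi$.

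In a *factored* MDP, $Q$ consists of all assignments to a list of Boolean *fluents*, and the actions are listed explicitly. For each action and fluent, a labeled partition of $Q$ gives the rational probability that the fluent is true at the next step. Next values are independent given the current state and action. Another labeled partition gives the reward. Partitions are written with DNF formulas or decision trees. Our lower bounds hold for both forms, as do our upper bounds unless we say otherwise. We write $|M|$ for the length of the description, including $\gamma$ when values are at issue.

We call a factored MDP a *one-coin MDP* if:

1. one fluent is reset by a fair coin at every step;
2. under each action, every other fluent is a deterministic function of at most two current fluents; and
3. the reward is the 0/1 value of a conjunction of three literals.

### 2.2 Stochastic Bisimilarity

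An equivalence relation on $Q$ is a *stochastic bisimulation* if related states have the same reward and, under each action, the same probability of entering each block. The coarsest one is *bisimilarity*, written $\sim$. Its quotient is the minimal model, whose number of states we denote by $\kappa(M)$.

Let $E_0$ relate states of equal reward. Let $E_{j+1}$ relate $s$ and $t$ when $E_j$ does and $T(s,a,C)=T(t,a,C)$ for every action $a$ and block $C$ of $E_j$. These relations become strictly finer until they reach $\sim$ [Givan *et al.*, 2003]. Hence $E_j$ has at least $\min(j+1,\kappa(M))$ blocks. An explicitly tabulated MDP can be minimized in polynomial time by this iteration, and solved in polynomial time by linear programming.

### 2.3 Complexity Classes

A GapP function is a difference of two #P functions. GapP contains the polynomial-time integer functions and is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many terms [Fenner *et al.*, 1994]. A language is in $\mathrm{C}_{\ne}\mathrm P$ if it is the set of inputs on which some GapP function is nonzero. The complementary class is $\mathrm C_=\mathrm P$. We have
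$$\mathrm{NP}\subseteq \mathrm{C}_{\ne}\mathrm P\subseteq\mathrm{PP}\subseteq\mathrm{PSPACE}.$$

A *quantified formula* has the form $\Phi(w)=\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\psi(w,x)$, where $n\ge1$ and $\psi$ is in CNF with at most three literals per clause. It is *closed* if it has no free variables $w$. Deciding the truth of a closed formula is PSPACE-complete. The same proof shows that each language in PSPACE is defined, at each input length, by a formula $\Phi(w)$ of polynomial size [Stockmeyer and Meyer, 1973].

## 3 Model Minimization without Block Splitting

### 3.1 Describing a Partition by a Program

Membership in a newly split block depends on a sum over an older block, which was itself defined by comparing sums. Thus each round of splitting adds a level of counting. We avoid this nesting by working with real functions on $Q$ and making no intermediate comparisons.

For $f:Q\to\mathbb R$, let $(T_af)(s)=\sum_tT(s,a,t)f(t)$. A *program* of length $j$ defines functions $f_1,\dots,f_j$. The first is the constant $1$. Each later $f_i$ is one of
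$$R,\qquad T_af_p,\qquad f_pf_q\qquad (a\in A,\ \ p,q<i).$$
The program is *independent* if its functions are linearly independent. An independent program is *maximal* if no line can be appended without losing independence.

**Lemma 1.1:** Every function defined by a program is constant on the blocks of $\sim$. Every maximal independent program has length $\kappa(M)$, and two states are bisimilar exactly when all of its functions agree on them.

### 3.2 The Algorithm

A program of length $j$ is independent exactly when
$$\sum_{s_1,\dots,s_j\in Q}\Big(\det\big[f_i(s_l)\big]_{i,l\le j}\Big)^2\ne0. \tag{1}$$
This sum expands into a signed sum of products of the original transition probabilities and rewards. The algorithm has three steps.

1. Starting from $f_1=1$, append any line that keeps (1) true, until there is none.
2. Find states $s_1,\dots,s_k$ that give a nonzero term of (1). They represent the $k$ blocks.
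3. Recover the block transition probabilities by solving linear systems with matrix $[f_i(s_l)]$.

**Theorem 1:** Let $M$ be a factored MDP and let $k=\kappa(M)$, which need not be known in advance. The explicit minimal model can be computed, together with the block, the optimal value and an optimal action of any given state,

(a) in time $2^{O(k)}\mathrm{poly}(|M|)$, using $\mathrm{poly}(k,|M|)$ queries to a #P oracle; or

(b) in space $\mathrm{poly}(k,|M|)$, with no oracle.

Part (a) uses the algorithm above. Part (b) is an elementary recursion on the relations $E_j$. Neither bound depends on the length of formulas for the blocks.

## 4 Hardness of Model Minimization

We study the following problem from [Givan *et al.*, 2003].

**Definition 1:** An instance of the *bounded-size model-minimization problem* is a factored MDP $M$ and a unary integer $k$, with the promise that $\kappa(M)\le k$. The question is whether $\kappa(M)=k$.

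### 4.1 Models with Few Blocks

**Theorem 2:**

(a) For every constant $c$, the problem restricted to $k\le c\log|M|$ is in $\mathrm{C}_{\ne}\mathrm P$. It is $\mathrm{C}_{\ne}\mathrm P$-hard already for $k=4$ and one action.

(b) The problem is in NP for decision-tree inputs with $k\le3$, and for deterministic inputs with any $k$.

The reduction of [Givan *et al.*, 2003] produces deterministic MDPs, so their lower bound is exact for that case.

### 4.2 Models with Polynomially Many Blocks

**Theorem 3:** The bounded-size model-minimization problem is PSPACE-complete. More precisely, from a closed quantified formula $\Phi$ with $n$ variables one can compute in polynomial time a one-coin MDP $M$ with one action, and an integer $k=O(n+\log|\Phi|)$, such that
$$\kappa(M)=\begin{cases}k&\text{if $\Phi$ is true,}\\ k-1&\text{if $\Phi$ is false.}\end{cases}$$

The difficulty is to keep the promise. Suppose a process simply walks down the evaluation tree of $\Phi$. Two true subformulas need not be bisimilar, because their children may have different truth values. These distinctions multiply at every level.

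We remove them by masking. Each state carries a hidden bit $z$, which may be hard to compute from the fluents. Using three random bits, the process forms four subproblems whose hidden bits are uniformly distributed subject to
$$y_0=z+y_1y_2+y_3\pmod 2,$$
and it moves to one of them at random. This distribution determines $z$ and depends on nothing else. Each level therefore contributes only a constant number of blocks.

The promise also covers assignments to the fluents that no proper computation would produce. Lemma 3.2 implements the process so that these assignments create no extra blocks.

Since $k$ is linear in $n$, the reduction gives a conditional limit on improving Theorem 1(a).

**Corollary 3.1:** If the factor $2^{O(k)}$ in Theorem 1(a) can be replaced by $2^{o(k)}$, then closed quantified formulas with $n$ variables can be decided in time $2^{o(n)}\mathrm{poly}(|\Phi|)$ with a #P oracle.

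### 4.3 Lifting a Solution from a Known Minimal Model

One might hope that the cost of minimization is paid only once. But to execute a lifted policy, an agent must recognize the block of each state it visits. The next result shows that no other way of using the minimal model avoids this difficulty.

**Theorem 4:** From a quantified formula $\Phi(w)$ and a unary integer $N\ge2$, one can compute in polynomial time a one-coin MDP $M$ with two actions, the explicit minimal model of $M$ up to isomorphism, and an integer $L$, with $|M|\le N\cdot\mathrm{poly}(|\Phi|,\log N)$. For each $w$ one can also compute in polynomial time a state $s_w$ from which reward is possible only at time $L$. For every $\gamma$,
$$v^*(s_w)=\gamma^L\ \text{ if $\Phi(w)$ is true},\qquad v^*(s_w)\le2^{-N}\gamma^L\ \text{ if $\Phi(w)$ is false}.$$

Here the agent is the prover in an interactive proof. Masking turns each correct message into a random polynomial of constant degree, subject to one constraint. In the reduced model this polynomial is visible, and an agent defending a true claim simply copies it.

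**Corollary 4.1:** Suppose the minimal model is supplied with the input. For every fixed $\gamma$ and $\delta>0$, approximating $v^*(s)$ within a factor $2^{|M|^{1-\delta}}$ is PSPACE-hard. If $\gamma$ is part of the input, distinguishing $v^*(s)\ge3/4$ from $v^*(s)\le1/4$ is PSPACE-complete.

**Corollary 4.2:** Fix $\gamma$. The following statement holds if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. For some polynomial $p$, every factored MDP has a policy $\pi$, computed by a circuit of size $p(|M|+\kappa(M))$, such that $v_\pi\ge v^*/p(|M|+\kappa(M))$ at all states.

## 5 Extensions and Related Work

### 5.1 Approximate Model Minimization

A partition is *$\varepsilon$-stable* if states in a common block differ by at most $\varepsilon$ in reward and in the probability of entering any block under any action [Dean *et al.*, 1997]. One may relax minimization by accepting such a partition, or by accepting more blocks than necessary. The problem remains hard under both relaxations together.

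**Theorem 5:** For every fixed $0<\delta<1/2$, it is PSPACE-hard to distinguish the following cases for a one-coin MDP $M$ with one action.

1. $\kappa(M)\le|M|^\delta$.
2. For every $\varepsilon<1/2$, every $\varepsilon$-stable partition has at least $2^{|M|^{1-\delta}}$ blocks.

This gap is close to the largest possible, since $M$ has at most $2^{|M|}$ states.

### 5.2 Other Related Work

The closest complexity study is [Goldsmith and Sloan, 2000], which shows that testing $\varepsilon$-stability is $\mathrm{coNP}^{\mathrm{PP}}$-complete and also considers partitions with a prescribed number of blocks. That paper reports the same complexity for the exact test. We do not use this last claim, and note that the exact test, with the definitions of Section 2, lies in $\mathrm C_=\mathrm P$: it asks whether a sum of squared differences vanishes. [Guo and Leong, 2010] characterize the minimal partition analytically.

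Hardness of probabilistic bisimilarity is known for explicit chains [Chen *et al.*, 2012] and for several classes of infinite chains [Forejt *et al.*, 2018]. Planning in general factored MDPs is EXP-hard [Littman, 1997]. [Allender *et al.*, 2002] use Arthur–Merlin games to give evidence that even poor approximations to optimal policies lack succinct representations, and [Liberatore, 2004] gives related results on policy size. These results make no promise of a small minimal model. Theorem 4 takes from Allender *et al.* the idea of treating the agent as a prover, and shows that hardness survives when the minimal model is small and known.

Our tools come from several places. Lemma 1.1 is a finite form of the known correspondence between bisimulation, tests and algebras of functions [Larsen and Skou, 1991][Mislove *et al.*, 2004]. Greedy construction of a basis is familiar from weighted tree automata [Seidl, 1990]. Lemma 3.1 is a standard property of MDP homomorphisms [Ravindran and Barto, 2001].

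The identity in Lemma 3.3 is a randomized encoding of multiplication, as used in cryptography [Applebaum *et al.*, 2011]. The closest precedent for hiding a hard computation in a process with few labels is [Moitra *et al.*, 2019], where recovering the root label of a broadcast process on an explicit tree is shown to be $\mathrm{NC}^1$-hard. Theorem 4 uses the arithmetization in Shen's proof of Shamir's theorem [Shamir, 1992][Shen, 1992]. Masking a prover's polynomial is an idea from zero-knowledge sum-check protocols [Ben-Sasson *et al.*, 2017]. Our constructions make the masking exact at every state of a factored MDP, so that it yields a small bisimulation.

## 6 Conclusion

A small minimal model brings the minimization and solution of a factored MDP within polynomial space. A minimal model of logarithmic size brings them within polynomial time with a counting oracle. In the worst case, a minimal model of polynomial size offers no more than the space bound, even if it is known and only approximate values are wanted. Efficient minimization methods therefore need an assumption beyond the number of blocks, such as one about how those blocks are represented.

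## Appendix

**Lemma 1.1** (maximal independent programs describe bisimilarity).

**Proof:** The functions $1$ and $R$ are constant on the blocks of $\sim$, and products preserve this property. So does $T_a$, because $(T_af)(s)=\sum_CT(s,a,C)f(C)$ when $f$ is constant on each block $C$.

Let $V$ be the span of a maximal independent program. By maximality, $V$ contains $R$, every $T_af_i$, and every $f_if_l$. By linearity it is closed under products and under each $T_a$.

Let $E$ relate states on which all the $f_i$ agree. For distinct blocks $C,C'$ of $E$, an affine function of some $f_i$ equals $1$ on $C$ and $0$ on $C'$. The product of these functions over $C'\ne C$ is the indicator $1_C$. Thus $V$ is exactly the space of functions constant on the blocks of $E$.

Since $R$ and every $T_a1_C$ lie in $V$, the relation $E$ is a stochastic bisimulation. It contains $\sim$ by the first paragraph, so it equals $\sim$. Hence $\dim V=\kappa(M)$. ■

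**Theorem 1** (minimization by counting, and in polynomial space).

**Proof:** Let $D$ be the product of the denominators of all labels in the input. It has polynomially many bits, and all the numbers $DR(s)$ and $DT(s,a,t)$ are integers.

(a) Consider a program $\Pi$ of length $j$. Unfold the definition of $f_i$ into a tree, which has fewer than $2^i$ nodes. Assign a state to each node, and weight a node holding state $s$ as follows.

- A leaf $1$ has weight $1$, and a leaf $R$ has weight $R(s)$.
- A node $T_a$ whose child holds $t$ has weight $T(s,a,t)$.
- A product node has weight $1$ if both children hold $s$, and $0$ otherwise.

By induction on the tree, $f_i(s)$ is the sum of the products of the weights, over all assignments with $s$ at the root. Hence $F_i(s)=D^{2^j}f_i(s)$ is a GapP function of $(M,\Pi,i,s)$, once this input is padded with $2^j$ symbols. For a bit string $u$, define
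$$W(\Pi,u)=\sum\big(\det[F_i(s_l)]\big)^2,$$
where the sum is over tuples $(s_1,\dots,s_j)$ whose concatenation begins with $u$. Expanding the determinant over permutations shows that $W$ is in GapP with the same padding. So each value of $F_i$ or $W$ costs two #P queries of length $2^j+\mathrm{poly}(j,|M|)$.

The program is independent exactly when $W(\Pi,\text{empty})\ne0$. There are at most $1+j|A|+j^2$ candidates for its next line. By Lemma 1.1 the greedy construction ends at length $k$, and it never tests a program longer than $k+1$.

Now extend $u$ one bit at a time, keeping $W(\Pi,u)\neq0$. This yields $s_1,\dots,s_k$ for which $[f_i(s_l)]$ is invertible. The columns are distinct, so these states represent all the blocks $C_1,\dots,C_k$. The block of any state $s$ is found by comparing $(f_i(s))_i$ with the columns.

For each $a$ and $p$, the equations
$$(T_af_i)(s_p)=\sum_l f_i(s_l)\,T(s_p,a,C_l)\qquad(1\le i\le k)$$
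determine the block transition probabilities. Their left sides are values of programs of length $k+1$. The block rewards are the $R(s_l)$. Solving this explicit MDP gives optimal values and actions for $M$, by Lemma 3.1 below. The stated time and query bounds follow.

(b) The relation $E_{j+1}(s,t)$ holds exactly when $E_j(s,t)$ holds and, for all actions $a$ and states $u$,
$$\sum_{u':\,E_j(u,u')}D\,\big(T(s,a,u')-T(t,a,u')\big)=0.$$
Evaluate this by enumeration and recursion. Each level stores a constant number of states, an action, and an integer of magnitude at most $D$. So $E_j$ is decidable in space $(j+1)\,\mathrm{poly}(|M|)$.

By enumerating pairs, find the least $j$ with $E_j=E_{j+1}$. It satisfies $j<k$. Further enumeration gives the first state of each block, the block transition probabilities, and the block of the given state. Then solve the explicit model. ■

**Theorem 2** (models with few blocks).

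**Proof:** (a) By Lemma 1.1, $\kappa(M)\ge k$ exactly when some program of length $k$ is independent. Since $W\ge0$, this is equivalent to $\sum_\Pi W(\Pi,\text{empty})\ne0$, the sum being over all programs of length $k$. When $k\le c\log|M|$ the padding is polynomial, so this sum is a GapP function of the instance.

For hardness, consider the question whether two #P functions differ on a given input. Add one to both, and apply the parsimonious form of the Cook–Levin reduction. This gives satisfiable CNF formulas $\psi_0,\psi_1$, with at most three literals per clause, whose numbers of solutions are to be compared. By adding variables fixed by unit clauses and repeating clauses, we may assume that they have the same variables $x$, that both have $m$ clauses, and that neither is valid. Let $\theta_b$ be the fraction of assignments that satisfy $\psi_b$.

The MDP has fluents $x,b,e,c_1,\dots,c_m$. Its reward is $R=c_1\wedge\dots\wedge c_m$. Its one action redraws $x$ uniformly and, using current values on the right, sets
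$$b'=e,\qquad e'=0,\qquad c_j'=R\vee\big(\neg e\wedge\text{“$x$ satisfies clause $j$ of $\psi_b$”}\big).$$
These functions have decision trees of size $O(m)$. The states fall into four non-empty sets.

| Set | Condition | Next set |
|---|---|---|
| $G$ | $R=1$ | $G$ |
| $P$ | $R=0,\ e=0,\ \psi_b(x)=1$ | $G$ |
| $Z_0$ | $R=0,\ e=0,\ \psi_b(x)=0$ | $P$ with probability $\theta_0$, otherwise $Z_0$ |
| $Z_1$ | $R=0,\ e=1$ | $P$ with probability $\theta_1$, otherwise $Z_0$ |

This partition is a stochastic bisimulation. Reward separates $G$ from the other sets, and the probability of entering $G$ separates $P$ from $Z_0\cup Z_1$. So $\kappa(M)=4$ if $\theta_0\ne\theta_1$, and $\kappa(M)=3$ otherwise.

(b) If the reward is constant then $\kappa(M)=1$. Otherwise $E_0$ has at least two blocks. In either case $E_1$ has at least $\min(3,\kappa(M))$ blocks. With a decision tree for $R$, the probability of each next reward is a sum, over leaves, of products of fluent probabilities. So $E_1$ is decidable in polynomial time, and for $k\le3$ a list of $k$ states separated by $E_1$ is a certificate.

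In a deterministic MDP, induction shows that $E_j$ separates two states exactly when some action sequence of length at most $j$ leads them to different rewards. Also, $\kappa(M)\ge k$ exactly when $E_{k-1}$ has at least $k$ blocks. A certificate consists of $k$ states and such a sequence for each pair. ■

The remaining proofs use three lemmas. A *homomorphism* between MDPs $M$ and $\bar M$ with the same actions is a map $\phi$ on states such that
$$R(s)=\bar R(\phi(s)),\qquad T(s,a,\phi^{-1}(u))=\bar T(\phi(s),a,u)$$
for all $s,a,u$. It need not be onto. A composition of homomorphisms is a homomorphism.

**Lemma 3.1:** If $\phi$ is a homomorphism, then the bisimilarity blocks of $M$ are the non-empty preimages of those of $\bar M$. The states $s$ and $\phi(s)$ have the same optimal value and optimal actions. If $\phi$ is onto, the minimal models are isomorphic.

**Proof:** We show by induction that the blocks of $E_j$ are the non-empty preimages of the blocks of $\bar E_j$. For $j=0$ this is the reward condition. The inductive step follows from $T(s,a,\phi^{-1}(C))=\bar T(\phi(s),a,C)$, where both sides vanish if the preimage is empty. Taking $j$ large proves the first claim, and the same equation gives the isomorphism.

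Finally, $T_a(f\circ\phi)=(\bar T_af)\circ\phi$ for every $f$. So $\bar v^*\circ\phi$ solves the Bellman equation of $M$, with the same maximizing actions. ■

A *staged model* $\mathcal S$ is an MDP with disjoint layers $S_0,\dots,S_H$ and an absorbing state $\bot$. Its transitions are given by maps $G_h:S_h\times\{0,1\}\to S_{h+1}$. In a *coin stage* the second argument is a fair random bit, and in a *choice stage* it is the action. A *deterministic stage* is a coin stage that ignores its bit. If there are no choice stages, there is only one action. States of $S_H$ have reward $0$ or $1$ and move to $\bot$. All other rewards are zero.

The model is *given by circuits* if each layer consists of all bit strings of some length, each $G_h$ is a circuit of fan-in two, and the reward in $S_H$ is the first bit.

Given positive *delays* $e_1,\dots,e_H$, form $\mathcal S^+$ as follows. Precede each $x\in S_h$, for $h\ge1$, by a deterministic chain
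$$(x,e_h)\to\dots\to(x,1)\to(x,0)=x,$$
and redirect the original transitions into $x$ to the head of this chain. The new states have reward zero. Each state other than $\bot$ has a *position*, which is $0$ on $S_0$, increases by one at each step, and is $L=\sum_h(e_h+1)$ on $S_H$.

A layer-preserving homomorphism $\phi:\mathcal S\to\bar{\mathcal S}$ extends to a homomorphism $\mathcal S^+\to\bar{\mathcal S}^+$, for the same delays, by $(x,i)\mapsto(\phi(x),i)$.

**Lemma 3.2:** From a staged model $\mathcal S$ given by circuits, one can compute in polynomial time delays $e_{h+1}=\mathrm{depth}(G_h)+O(1)$ and a one-coin MDP $M$ that has a homomorphism onto $\mathcal S^+$. A preimage of any $x\in S_0$ is computable in polynomial time. If each circuit has at most $Z$ nodes, counting inputs and outputs, then $M$ has $O(LZ)$ fluents.

**Proof:** Extend $G_h(x,\omega)$ to a circuit with two more inputs, a bit $\beta$ and a string $y\in S_{h+1}$. The new circuit outputs $y$ if $\beta=1$, and $G_h(x,\omega)$ otherwise. Insert copy gates so that its nodes form levels $0,\dots,e_{h+1}$, with wires only between consecutive levels. Level $0$ is the input, the last level is the output, and each level has $O(Z)$ nodes.

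Give $M$ a register of fluents for $S_0$, followed by one register for each level of each circuit, in order. The registers are numbered $0,\dots,L$. The output register of stage $h$ serves as the register for $S_{h+1}$. At each step all registers are updated simultaneously.

- Register $0$ is cleared.
- The input register of stage $h$ copies $x$ from the register for $S_h$, and sets $\beta$ and $y$ to zero. In a choice stage, $\omega$ is set to the action. In a coin stage, $\omega$ is the coin fluent itself, which all coin stages share.
- Every other register applies its gates to the preceding register.

Add markers $m_0,\dots,m_L$ and a latch $\ell$, updated by
$$m_0'=0,\qquad m_{p+1}'=m_p,\qquad \ell'=\ell\vee m_L.$$
The reward is the conjunction of $m_L$, $\neg\ell$ and the first bit of register $L$. This is a one-coin MDP.

Map a state to $\bot$ if its latch is set or it has no marker set. Otherwise, let $p$ be the largest index of a set marker. If $p=0$, map the state to the content of register $0$. If register $p$ is level $i$ of stage $h$, evaluate the remaining levels of that circuit on its content, obtaining $x'\in S_{h+1}$. Map the state to $(x',e_{h+1}-i)$.

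We check that this is a homomorphism. It preserves rewards. A state mapped to $\bot$, or a state with $p=L$, moves to a state mapped to $\bot$. In every other case the latch stays clear and the largest marker becomes $p+1$.

If register $p$ is a non-output level of a circuit, the step evaluates one more level. This preserves $x'$ and lowers the countdown by one. If register $p$ holds $x\in S_h$ with $h<H$, the step loads $(x,\omega,0,0)$, where $\omega$ is a fresh coin or the action. The new state is then mapped to $(G_h(x,\omega),e_{h+1})$. These are the transitions of $\mathcal S^+$.

To obtain a preimage of $(x',e_{h+1}-i)$, run the circuit with $\beta=1$ and $y=x'$, and store its level $i$ in the corresponding register. Set only that register's marker, and clear the latch. For $x\in S_0$, do the same with $x$ in register $0$. Hence the map is onto. ■

Let $\mathbb F$ be a finite field of characteristic two. A *token* for a function $p:\mathbb F^m\to\mathbb F$ is a triple $\sigma=(x,c,d)\in\mathbb F^m\times\mathbb F\times\mathbb F$. Its *value* is $c\,p(x)+d$.

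Fix a coordinate $j$, and let $x[t]$ be $x$ with that coordinate replaced by $t$. We say that $p$ arises from $p'$ by a *step* on $x_j$ if, writing $g(t)=p'(x[t])$,
$$p(x)=\lambda\,g(0)g(1)+\mu\,g(0)+\nu\,g(1).$$
The coefficients $(\lambda,\mu,\nu)$ are $(1,0,0)$ for a *universal* step, $(1,1,1)$ for an *existential* step, and $(0,1+x_j,x_j)$ for a *linearizing* step.

**Lemma 3.3:** Let $p$ arise from $p'$ by a step, and let $\sigma=(x,c,d)$ be a token for $p$ with value $z$. For $\omega_1,\omega_2,\omega_3\in\mathbb F$, define four tokens for $p'$:
$$\begin{aligned}
\sigma_0&=(x[1],\ c\nu+\omega_1,\ d+\omega_1\omega_2+\omega_3), & \sigma_1&=(x[0],\ c\lambda,\ \omega_1),\\
\sigma_2&=(x[1],\ 1,\ \omega_2), & \sigma_3&=(x[0],\ c\mu+c\lambda\omega_2,\ \omega_3).
\end{aligned}$$
Their values satisfy $y_0=z+y_1y_2+y_3$. For $i=1,2,3$, the sum $y_i+\omega_i$ depends only on $\sigma$ and $\omega_1,\dots,\omega_{i-1}$.

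**Proof:** The second claim is immediate from the definitions. For the first, we have
$$\begin{aligned}
y_1y_2&=c\lambda g(0)g(1)+c\lambda\omega_2g(0)+\omega_1g(1)+\omega_1\omega_2,\\
y_3&=c\mu g(0)+c\lambda\omega_2g(0)+\omega_3,\\
y_0&=c\nu g(1)+\omega_1g(1)+d+\omega_1\omega_2+\omega_3.
\end{aligned}$$
In characteristic two, these sum to $c\,p(x)+d=z$. ■

**Theorem 3** (PSPACE-completeness).

**Proof:** Membership follows from Theorem 1(b). For hardness take $\mathbb F=\{0,1\}$. Let $p_n=\psi$, and obtain $p_{i-1}$ from $p_i$ by the step on $x_i$ that matches $\mathsf Q_i$. Then $p_0$ is constant and equals the truth value of $\Phi$.

*The staged model.* The first layer of $\mathcal S$ holds one bit $c$. A deterministic stage turns it into the token $(0^n,c,0)$ for $p_0$.

There follow $n$ rounds of five coin stages. Round $i$ starts in the layer of all tokens for $p_{i-1}$. Its first three stages append $\omega_1,\omega_2,\omega_3$, and its fourth appends a selector bit. The fifth coin and the selector form an index $l\in\{0,1,2,3\}$, and the state is replaced by the token $\sigma_l$ of Lemma 3.3.

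A last deterministic stage replaces a token for $p_n$ by its value, which is the reward. This stage has depth $O(\log|\Phi|)$. In every other stage, each output bit depends on a bounded number of input bits. Lemma 3.2 therefore gives a one-coin MDP $M$ with one action and $L=O(n+\log|\Phi|)$.

*A small image.* Define $\bar{\mathcal S}$ with the same sequence of stages, but with a single bit $z$ in place of each token. Its first and last stages copy their input. A round appends fair bits $y_1,y_2,y_3$, chooses $l$ as before, and moves to $y_l$, where $y_0=z+y_1y_2+y_3$. Each layer has at most $32$ states. We can thus compute $k=\kappa(\bar{\mathcal S}^+)=O(L)$ in polynomial time.

Define $\phi:\mathcal S\to\bar{\mathcal S}$ by $c\mapsto c\,p_0$ on the first layer, and by the identity on the last layer and on $\bot$. Elsewhere, replace the token by its value, replace each stored $\omega_i$ by $y_i$, and keep the selector.

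By Lemma 3.3, each new $y_i$ is the new coin plus a bit determined by the current state. It is therefore well defined and uniform from every state. The same lemma shows that the fifth stages agree. So $\phi$ is a homomorphism.

It is onto every layer after the first, because the component $d$ can give a token either value, and the $\omega_i$ can then be chosen in turn to give any $y_i$.

Let $u_0,u_1$ be the states of the first layer of $\bar{\mathcal S}^+$. Composing with the map of Lemma 3.2 gives a homomorphism $M\to\bar{\mathcal S}^+$. It is onto if $\Phi$ is true, and it misses exactly $u_1$ if $\Phi$ is false. By Lemma 3.1, it remains to show that $\{u_1\}$ is a bisimilarity block of $\bar{\mathcal S}^+$.

*Separating $u_1$.* Write $T$ for the transition operator of $\bar{\mathcal S}^+$. The functions constant on bisimilarity blocks are closed under $T$ and under composition with arbitrary real functions.

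Each of $y_0,\dots,y_3$ is individually uniform, so $(T^LR)(u_1)=1/2$. The function $T^LR$ vanishes at $\bot$ and at all positive positions. Hence the only other state that could be bisimilar to $u_1$ is $u_0$.

We show by backward induction that the two states at each round boundary are not bisimilar. After the last round, they lead deterministically to different rewards in the same number of steps.

Suppose the claim holds at the end of a round, and let $\chi$ be the indicator of the block of state $1$ there. For the appropriate number $i$ of steps, the value of $T^i\chi$ at $(z,y_1,y_2,y_3)$ is the fraction of ones among $y_0,\dots,y_3$. Let $\chi'$ be the indicator of the zero set of $T^i\chi$.

For the appropriate $i'$, the value of $T^{i'}\chi'$ at the state $z$ that begins the round is the probability that all four bits vanish. This is $1/8$ for $z=0$ and $0$ for $z=1$, which completes the induction.

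Since $u_z$ leads deterministically to state $z$ at the start of the first round, $u_0\not\sim u_1$. ■

**Corollary 3.1** (the exponent in Theorem 1).

**Proof:** Apply the assumed algorithm to the MDP of Theorem 3, which has $\kappa(M)=O(n+\log|\Phi|)$, and compare the number of blocks with $k$. ■

**Theorem 4** (hardness with a known minimal model).

**Proof:** *Arithmetization.* For each variable $x$, replace its occurrences in $\psi$ by new variables $x^1,\dots,x^t$, quantified existentially and innermost. Add clauses for the cycle of implications $x\to x^1\to\dots\to x^t\to x$. The resulting formula is equivalent, and each variable occurs at most three times.

Let it have $m$ variables, of which $n$ are quantified, and put $r=n(m+1)$. Let $q$ be the least power of two with $q\ge24r$. The field $\mathbb F$ with $q$ elements can be built by exhaustive search. We represent its elements by strings of $\log_2q$ bits, with bitwise addition.

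Reading a negative literal $\neg x$ as $1+x$, put
$$p_r=\prod_{\text{clauses }C}\Big(1+\prod_{\text{literals }u\in C}(1+u)\Big).$$
This polynomial agrees with $\psi$ on Boolean points and has degree at most three in each variable.

Process the quantifiers from the inside out. For each, apply a linearizing step on each of the $m$ variables, and then the step for the quantifier. This defines $p_{r-1},\dots,p_0$.

A linearizing step preserves values at Boolean points. It makes one individual degree at most one and raises no other. Each quantifier step therefore acts on a multilinear polynomial and produces individual degrees at most two. So every $p_i$ has individual degrees at most three. Also $p_0(w,0^n)=\Phi(w)$ for Boolean $w$.

*A curve of tokens.* Fix distinct $\tau_0,\dots,\tau_{12}\in\mathbb F$. For $z\in\mathbb F$ and $y\in\mathbb F^{12}$, let $P_{z,y}$ be the polynomial of degree at most $12$ with
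$$P_{z,y}(\tau_0)=z+y_1y_2+y_3,\qquad P_{z,y}(\tau_l)=y_l\quad(1\le l\le12).$$
This polynomial determines $z$. Hence
$$z\ne\hat z\ \Longrightarrow\ P_{z,y}\ne P_{\hat z,\hat y}\quad\text{for all }y,\hat y. \tag{2}$$

Let $\sigma=(x,c,d)$ be a token for $p_{i-1}$ with value $z$, and let $\omega\in\mathbb F^{12}$. Form $\sigma_0,\dots,\sigma_3$ as in Lemma 3.3. Define three polynomials by interpolation:

- $\xi$ has degree at most $3$ and takes the values $1,0,1,0$ at $\tau_0,\dots,\tau_3$;
- $\tilde c$ has degree at most $3$, and $\tilde c(\tau_l)$ is the second component of $\sigma_l$ for $l\le3$;
- $\tilde d$ has degree at most $12$, with $\tilde d(\tau_0)=d+\omega_1\omega_2+\omega_3$ and $\tilde d(\tau_l)=\omega_l$ for $1\le l\le12$.

For $t\in\mathbb F$, let $\sigma(t)=(x[\xi(t)],\tilde c(t),\tilde d(t))$. This is a token for $p_i$, computable in polynomial time from $\sigma,\omega,t$. It equals $\sigma_l$ at $t=\tau_l$ for $l\le3$.

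The value of $\sigma(t)$ is $\tilde c(t)\,p_i(x[\xi(t)])+\tilde d(t)$, a polynomial in $t$ of degree at most $3+9=12$. Let $y_l$ be its value at $\tau_l$. Lemma 3.3 and uniqueness of interpolation give
$$\text{value of }\sigma(t)=P_{z,y}(t). \tag{3}$$
Moreover,
$$y_l+\omega_l\text{ depends only on }\sigma,\omega_1,\dots,\omega_{l-1}\qquad(1\le l\le12). \tag{4}$$
For $l\le3$ this is Lemma 3.3. For $l\ge4$ it holds because $\tilde c$ involves only $\sigma$, $\omega_1$ and $\omega_2$.

*The staged model.* The model $\mathcal S$ makes $N$ passes. Before and after each pass, its state consists of a flag bit and a saved token $\sigma^*$ for $p_0$. A pass begins with a deterministic stage that creates a working token $\sigma=\sigma^*$ and a claimed value $\hat z=1$. It then runs $r$ rounds, each as follows.

1. Coin stages append the bits of $\omega\in\mathbb F^{12}$, in order.
2. Choice stages append the bits of $\hat y\in\mathbb F^{12}$.
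3. Coin stages append the bits of $t\in\mathbb F$.
4. A deterministic stage replaces $(\sigma,\hat z)$ by $(\sigma(t),P_{\hat z,\hat y}(t))$ and discards $\omega,\hat y,t$.

The last stage of the pass computes the value of the working token, which is now a token for $p_r$. It clears the flag if this value differs from $\hat z$, and discards $\sigma$ and $\hat z$. The final reward is the flag.

There are $O(Nr\log q)$ stages, each with a circuit of size $\mathrm{poly}(|\Phi|)$. Lemma 3.2 gives $M$ and $L$, with the stated bound on $|M|$. Let $s_w$ be the preimage of the first-layer state with flag $1$ and $\sigma^*=((w,0^n),1,0)$.

*The minimal model.* Define $\bar{\mathcal S}$ in the same way, with field elements $z^*,z$ in place of the tokens $\sigma^*,\sigma$. Step 1 now draws $y$, and step 4 replaces $(z,\hat z)$ by $(P_{z,y}(t),P_{\hat z,\hat y}(t))$. The last stage of a pass compares $z$ with $\hat z$. A state holds one flag and at most $28$ field elements, so each layer has at most $2q^{28}$ states. Since $q<48r$, we can tabulate $\bar{\mathcal S}^+$ in polynomial time.

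Map $\mathcal S$ to $\bar{\mathcal S}$ by replacing each token by its value and each stored bit of $\omega$ by the corresponding bit of $y$. Keep all other components.

By (4) and bitwise addition, each new bit of $y$ is the new coin plus a bit determined by the current state. So the map is well defined and respects step 1. It respects step 4 by (3), and the remaining stages by definition. It is onto, because the last components of the tokens are unrestricted and, for fixed $\sigma$, prefixes of $\omega$ correspond bijectively to prefixes of $y$.

Thus $M$ has a homomorphism onto $\bar{\mathcal S}^+$. By Lemma 3.1, minimizing this explicit MDP yields the minimal model of $M$.

*Values.* By Lemma 3.1 we may compute $v^*(s_w)$ in $\bar{\mathcal S}^+$, starting with flag $1$ and $z^*=\Phi(w)$. It equals $\gamma^L$ times the largest probability that the flag survives.

If $\Phi(w)=1$, every pass starts with $z=\hat z$. The policy that chooses $\hat y=y$ preserves this equality, so the flag survives with probability one.

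If $\Phi(w)=0$, every pass starts with $z\ne\hat z$. In any round that starts with unequal values, the two polynomials are distinct by (2), and both are fixed before $t$ is drawn. They agree at $t$ with probability at most $12/q$, whatever the history. So, conditional on any history before a pass, that pass ends with $z=\hat z$ with probability at most $12r/q\le1/2$. The flag survives all $N$ passes with probability at most $2^{-N}$. ■

**Corollary 4.1** (approximating optimal values).

**Proof:** Apply Theorem 4 to a closed formula. Taking $N$ to be a sufficiently large fixed power of $|\Phi|$ gives $N>2|M|^{1-\delta}$. An approximation within a factor $2^{|M|^{1-\delta}}$ then separates the two cases.

For the second claim take $N=2$ and $\gamma=1-1/(4L)$, so that $\gamma^L\ge3/4$. Membership in PSPACE follows from Theorem 1(b), since the input length is at least $\kappa(M)$. ■

**Corollary 4.2** (small policies).

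**Proof:** Consider the function that maps $(M,1^k,s)$ to the first optimal action at $s$ if $\kappa(M)\le k$, and to a default action otherwise. The condition $\kappa(M)\le k$ holds exactly when $E_k$ has at most $k$ blocks. So the function is computable in polynomial space, by the proof of Theorem 1(b). If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, it has polynomial-size circuits. Fixing $M$ and $k=\kappa(M)$ in these circuits gives an optimal policy.

Conversely, let a PSPACE language be defined on inputs of length $N$ by $\Phi_N(w)$. Apply Theorem 4 to $\Phi_N$ and $N$. Both $|M|$ and $\kappa(M)$ are polynomial in $N$.

From $s_w$, the assumed policy earns the reward with probability at least $1/\mathrm{poly}(N)$ if $w$ is in the language, and at most $2^{-N}$ otherwise. Polynomially many simulations of $L$ steps distinguish these cases with bounded error for large $N$. Amplifying and then fixing the random bits [Adleman, 1978] gives polynomial-size circuits for the language. ■

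**Theorem 5** (approximate minimization).

**Proof:** In a one-coin MDP, rewards lie in $\{0,1\}$ and block transition probabilities lie in $\{0,\tfrac12,1\}$. So an $\varepsilon$-stable partition with $\varepsilon<1/2$ is a stochastic bisimulation and has at least $\kappa(M)$ blocks. It suffices to produce the gap for $\kappa(M)$.

Prefix both $\mathcal S$ and $\bar{\mathcal S}$ from the proof of Theorem 3 with $h\ge1$ coin stages. Their layers hold strings of lengths $2^h,2^{h-1},\dots,1$, the last of these being the former first layer. Each new stage keeps the left or right half of the string according to its coin, and has constant depth. Extend $\phi$ by multiplying every bit by $p_0$. This is still a homomorphism. Lemma 3.2 gives an MDP $M$ with
$$2^h\le|M|\le2^h\,\mathrm{poly}(h,|\Phi|).$$

If $\Phi$ is false, the image of $M$ in $\bar{\mathcal S}^+$ has only one state at each new position. By Lemma 3.1, $\kappa(M)=O(h+n+\log|\Phi|)$.

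If $\Phi$ is true, the homomorphism is onto. Let $a_i$ be the number of bisimilarity blocks of $\bar{\mathcal S}^+$ that meet the layer of strings of length $2^i$. We showed in the proof of Theorem 3 that $a_0=2$.

Choose a string from each of these $a_i$ blocks. The heads of their delay chains are pairwise non-bisimilar, because the chains are deterministic and equally long. So distinct unordered pairs of the chosen strings, with repetition allowed, concatenate to states with distinct block transition probabilities. Hence
$$a_{i+1}\ge a_i(a_i+1)/2.$$
It follows that $a_1\ge3$ and $a_{i+1}/2\ge(a_i/2)^2$. Therefore $\kappa(M)\ge a_h\ge2\,(3/2)^{2^{h-1}}$.

Take $h=\lceil C\log_2|\Phi|\rceil$, with $C$ a sufficiently large constant depending on $\delta$. The reduction runs in polynomial time. For all sufficiently long $\Phi$, it gives $\kappa(M)\le|M|^\delta$ if $\Phi$ is false, and $\kappa(M)\ge2^{|M|^{1-\delta}}$ if $\Phi$ is true. Since PSPACE is closed under complement, the theorem follows. ■
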